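\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}

\title{\LARGE \bf Ellipsoidal Terminal Sets within a Sharp Factor $2n-1$ of the Viability Kernel for Linear Time-Invariant Plants with Symmetric Convex Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This letter determines how much of the safely controllable region can be lost by using an ellipsoid as the terminal set of a predictive controller. Consider a linear time-invariant plant with $n$ states, whose states and inputs are confined to an origin-symmetric convex body. We prove that one admissible linear feedback leaves invariant an ellipsoid $\E$ such that $(2n-1)\E$ contains every state that any controller can keep within the constraints. This holds in continuous time and under zero-order hold with any sampling period, and the constant $2n-1$ cannot be lowered. For time-varying linear sampled plants with such constraints, ellipsoidal reach-avoid funnels achieve the factor $2n$ on every finite horizon. For fully feedback linearizable plants we obtain backstepping certificates, with an additional factor that measures how far the transformed constraints are from a symmetric convex body. By contrast, a recent input-constrained backstepping recursion has unbounded loss already for $n=2$.
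\end{abstract}

\section{Introduction}

Model predictive control (MPC) enforces constraints over a finite horizon and relies on a terminal set for what happens afterwards \cite{mayne}. The ideal terminal set is the viability kernel, which consists of all states from which the constraints can be respected forever. The kernel is difficult to compute, so one usually settles for a sublevel set of a quadratic function together with a linear feedback. Such pairs are found by semidefinite programming \cite{lmi,kothare,hulin}, and their time-varying versions are used as funnels in motion planning \cite{funnel}.

For reach-avoid tasks, Ding, Bhave and Deka \cite{source} construct the terminal set by backstepping an exponential control guidance-barrier function (ECGBF) \cite{xue,ding}. Their certificate is quadratic in the backstepping errors, and input limits enter their program as convex constraints. Other recent designs enlarge the certified region with backup controllers \cite{chun}, terminal barrier constraints \cite{dokania} or value functions \cite{wang}. Ellipsoids are known to be conservative \cite{blanchini}. To our knowledge, however, their loss relative to the kernel has not been bounded in terms of the dimension alone.

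Convex geometry does not settle this question. By John's theorem \cite{john}, a symmetric convex body lies between an ellipsoid and its $\sqrt n$-fold enlargement. That ellipsoid need not be invariant, and using it for dynamics puts the loss on the contraction rate \cite{blondel}. The closest work we know concerns a single impulse response of an uncontrolled system. There Feron \cite{feron} (see also \cite{abate}) exhibited stiff systems for which the invariant-ellipsoid bound on the peak is too large by a factor approaching $2n-1$. Our lower bound uses his example. Our upper bound shows that nothing worse can happen, even when one ellipsoid and one gain must serve all initial states and all constraints, and must compete with every controller. Its proof adapts the midpoint splitting by which an impulse response is bounded in terms of Hankel singular values \cite{boyddoyle,gcp}.

Our contributions are the following.
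\begin{itemize}
\item For linear time-invariant plants with symmetric convex constraints, we prove that ellipsoids with linear feedback recover the kernel within a factor $2n-1$, and that this constant is optimal (Theorems \ref{thm:sampled}--\ref{thm:sharp}). It does not depend on the spectrum, the number of inputs or constraints, or the sampling period.
\item For time-varying linear sampled plants with such constraints, we prove the factor $2n$ for finite-horizon reach-avoid problems, uniformly in the horizon (Theorem \ref{thm:sampled}). The optimal constant here is at least $2n-1$.
\item We transfer these bounds to fully feedback linearizable plants, with an extra factor for the shape of the transformed constraints, and to sufficiently thin corridors around a trajectory of a nonlinear sampled plant (Corollaries \ref{cor:back} and \ref{cor:thin}).
\item We show that the recursion of \cite{source} has no such guarantee, however its design functions and gains are chosen (Example \ref{ex:loss}).
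\end{itemize}

\textit{Notations:} $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean, spectral and Frobenius norms, and $\langle X,Y\rangle=\tr(X^\top Y)$. For $Q\succeq0$, $\E(Q)=\{Q^{1/2}z:|z|\le1\}$ is a possibly degenerate ellipsoid. Its support function is $(p^\top Qp)^{1/2}$, so $\E(Q)\subseteq\E(Q')$ if and only if $Q\preceq Q'$. The polar of a set $\C$ is $\C^\circ$. We write $q=(x,u)$ and $J=[I\ \ 0]$, so that $Jq=x$.

\section{Preliminary}

We consider plants with state $x\in\R^n$ and input $u\in\R^m$ in one of the forms
\begin{align}
\dot x&=Ax+Bu, & (x,u)&\in\C, \label{eq:ct}\\
x_{k+1}&=Ax_k+Bu_k, & (x_k,u_k)&\in\C, \label{eq:dt}\\
x_{k+1}&=A_kx_k+B_ku_k, & (x_k,u_k)&\in\C_k. \label{eq:tv}
\end{align}
In \eqref{eq:tv} the constraints are imposed for $0\le k\le N$. We set $M=[A\ \ B]$ and $M_k=[A_k\ \ B_k]$.

\begin{assumption}\label{as:C}
The sets $\C$ and $\C_k$ are symmetric convex bodies in $\R^{n+m}$: they are compact, convex, symmetric about the origin, and contain the origin in their interior.
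\end{assumption}

A zero-order hold (ZOH) with any period $T$ turns \eqref{eq:ct} into \eqref{eq:dt}. As the new constraint set we take all pairs $(x,u)$ whose held response stays in $\C$ throughout $[0,T]$. This set again satisfies Assumption \ref{as:C}, so safety between samples is included.

\begin{definition}[Viability kernel]
For \eqref{eq:ct} and \eqref{eq:dt}, $\K$ is the set of initial states for which some input satisfies the constraint at all times. In \eqref{eq:ct} the input is measurable and the constraint is required almost everywhere. For \eqref{eq:tv}, $\K_k$ is the set of states at step $k$ for which some input satisfies the constraints at steps $k,\dots,N$.
\end{definition}

No controller, whether nonlinear, dynamic or predictive, can keep a state outside the kernel safe. If $\C_N$ is the product of a target set and an input set, then $\K_0$ is the maximal reach-avoid set for arrival at step $N$.

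\begin{definition}[Terminal pair and funnel]
A \emph{terminal pair} for \eqref{eq:ct} or \eqref{eq:dt} is an ellipsoid $\E$ and a matrix $F$ such that $\E$ is forward invariant under $u=Fx$ and $(x,Fx)\in\C$ for all $x\in\E$. A \emph{funnel} for \eqref{eq:tv} is a sequence $(\E_k,F_k)_{k=0}^N$ such that $(x,F_kx)\in\C_k$ on $\E_k$, and $(A_k+B_kF_k)\E_k\subseteq\E_{k+1}$ for $k<N$.
\end{definition}

Clearly $\E\subseteq\K$ and $\E_k\subseteq\K_k$. We ask about the reverse inclusion.

\begin{problem}
Find the least $\gamma$, depending only on $n$, such that every time-invariant plant satisfying Assumption \ref{as:C} has a terminal pair with $\K\subseteq\gamma\E$. Do the same for funnels.
\end{problem}

We use the standard convex description of these objects \cite{lmi}. Let
\begin{equation*}
\A(\C)=\{\Sigma\succeq0:\ c^\top\Sigma c\le1\ \ \forall c\in\C^\circ\}.
\end{equation*}
This compact convex set consists of the matrices $\Sigma$ with $\E(\Sigma)\subseteq\C$. We write $Q=J\Sigma J^\top$ and $Q_k=J\Sigma_kJ^\top$ for the upper left blocks.

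\begin{lemma}\label{lem:lmi}
The ellipsoids of terminal pairs and funnels are exactly the sets $\E(Q)$ and $\E(Q_k)$, where $\Sigma\in\A(\C)$ and $\Sigma_k\in\A(\C_k)$ satisfy, respectively,
\begin{align}
M\Sigma J^\top+J\Sigma M^\top&\preceq0 &&\text{for \eqref{eq:ct}},\label{eq:lmict}\\
M\Sigma M^\top&\preceq Q &&\text{for \eqref{eq:dt}},\label{eq:lmidt}\\
M_k\Sigma_kM_k^\top&\preceq Q_{k+1},\ \ k<N, &&\text{for \eqref{eq:tv}}.\label{eq:lmitv}
\end{align}
\end{lemma}

\begin{proof}
Given $(\E(Q),F)$, take $\Sigma_F=\left[\begin{smallmatrix}I\\F\end{smallmatrix}\right]Q\left[\begin{smallmatrix}I\\F\end{smallmatrix}\right]^\top$. For this matrix the stated conditions are the usual ones for admissibility and invariance. Conversely, given $\Sigma$ with lower left block $Y$, put $F=YQ^\dagger$. Positive semidefiniteness gives $Y=FQ$ and $\Sigma_F\preceq\Sigma$. Hence $\Sigma_FJ^\top=\Sigma J^\top$, and $\Sigma_F$ satisfies the same conditions as $\Sigma$.
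\end{proof}

\section{Near-maximal Terminal Sets for Reach-avoid MPC}

Section \ref{sec:main} proves the approximation theorems. If no good ellipsoid exists, convex duality produces a contractive filter with $n$ states that runs backward in time. The filter reconstructs the present state from the future constraint signals, which are bounded along viable trajectories. A bound on its impulse response then gives a contradiction. Section \ref{sec:mpc} draws the consequences for MPC and backstepping.

\subsection{Existence of Input-Constrained Ellipsoids}\label{sec:main}

We begin with the bound on the filter.

\begin{lemma}\label{lem:gain}
Let $H_k,D_k\in\R^{n\times n}$, and let $G_k,\Lambda_k$ be matrices with
\begin{equation}\label{eq:contr}
H_kH_k^\top+G_kG_k^\top\preceq I,\qquad D_k^\top D_k+\Lambda_k^\top\Lambda_k\preceq I.
\end{equation}
Put $\Phi_{kk}=I$ and $\Phi_{kj}=H_kD_{k+1}\cdots H_{j-1}D_j$ for $k<j$.
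\begin{enumerate}
\item[(a)] For all nonnegative vectors $a=(a_k)_{k=0}^N$ and $b=(b_k)_{k=0}^N$,
\begin{equation*}
\sum_{k\le j}a_kb_j\|\Lambda_k\Phi_{kj}G_j\|_F\le2n\,|a|\,|b|.
\end{equation*}
\item[(b)] If the matrices do not depend on $k$, then $\Lambda(HD)^j\to0$ and
\begin{equation*}
\sum_{j\ge0}\|\Lambda(HD)^jG\|_F\le2n-1.
\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}
Define the Gramians
\begin{align*}
O^{(l)}&=\sum_{k\le l}(\Lambda_k\Phi_{kl})^\top(\Lambda_k\Phi_{kl}),\\
R^{(l)}&=\sum_{j\ge l}(\Phi_{lj}G_j)(\Phi_{lj}G_j)^\top .
\end{align*}
They satisfy
\begin{align*}
O^{(l)}&=\Lambda_l^\top\Lambda_l+D_l^\top H_{l-1}^\top O^{(l-1)}H_{l-1}D_l,\\
R^{(l)}&=G_lG_l^\top+H_lD_{l+1}R^{(l+1)}D_{l+1}^\top H_l^\top .
\end{align*}
By \eqref{eq:contr} and induction, $O^{(l)}\preceq I$ and $R^{(l)}\preceq I$. In particular, both traces are at most $n$.

(a) Assume $|a|=|b|=1$. Put $\alpha_k=\sum_{i\le k}a_i^2$, $\beta_k=\sum_{i\le k}b_i^2$ and $\sigma_k=\alpha_k+\beta_k$, all three being zero for $k=-1$. Below we sum only over pairs $k\le j$ with $a_kb_j>0$. For such a pair, draw $s\in(\alpha_{k-1},\alpha_k]$ and $t\in(\beta_{j-1},\beta_j]$ uniformly and independently. Let $\theta_{kj}(l)$ be the probability that $s+t\in(\sigma_{l-1},\sigma_l]$. Since $\sigma_{k-1}<s+t\le\sigma_j$, this distribution is supported on $k\le l\le j$.

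For fixed $s$, the values of $t$ with $s+t\in(\sigma_{l-1},\sigma_l]$ form an interval of length $\nu_l=a_l^2+b_l^2$. The same holds with $s$ and $t$ exchanged. Therefore
\begin{equation*}
\sum_jb_j^2\theta_{kj}(l)\le\nu_l,\qquad\sum_ka_k^2\theta_{kj}(l)\le\nu_l .
\end{equation*}
For $k\le l\le j$ we have $\Phi_{kj}=\Phi_{kl}\Phi_{lj}$, and hence
\begin{equation*}
2a_kb_j\|\Lambda_k\Phi_{kj}G_j\|_F\le b_j^2\|\Lambda_k\Phi_{kl}\|_F^2+a_k^2\|\Phi_{lj}G_j\|_F^2 .
\end{equation*}
Multiply by $\theta_{kj}(l)$ and sum over $k,j,l$. Twice the sum in (a) is then at most
\begin{equation*}
\sum_l\nu_l\big(\tr O^{(l)}+\tr R^{(l)}\big)\le 4n .
\end{equation*}

(b) The bounds on the finite Gramians show that
\begin{align*}
O_1&=\sum_{j\ge0}\big(\Lambda(HD)^j\big)^\top\Lambda(HD)^j, & O_2&=H^\top O_1H,\\
R_1&=\sum_{j\ge0}(HD)^jG\big((HD)^jG\big)^\top, & R_2&=DR_1D^\top
\end{align*}
exist and lie between $0$ and $I$. In particular $\Lambda(HD)^j\to0$. Split the even and odd terms of the series at their midpoints:
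\begin{align*}
\Lambda(HD)^{2i}G&=\Lambda(HD)^i\cdot(HD)^iG,\\
\Lambda(HD)^{2i+1}G&=\Lambda(HD)^iH\cdot D(HD)^iG .
\end{align*}
Put $o_i=\tr(I-O_i)$ and $r_i=\tr(I-R_i)$ for $i=1,2$. The inequality $2\|XY\|_F\le\|X\|_F^2+\|Y\|_F^2$ gives
\begin{equation}\label{eq:deficit}
\sum_{j\ge0}\|\Lambda(HD)^jG\|_F\le2n-\tfrac12(o_1+o_2+r_1+r_2).
\end{equation}
Let $h,d\in[0,1]$ be the squares of the smallest singular values of $H$ and $D$. If $hd=1$, then $\Lambda=0$ and the claim is trivial, so assume $hd<1$. From $O_1=\Lambda^\top\Lambda+D^\top O_2D$ and \eqref{eq:contr},
\begin{align*}
I-O_1&\succeq D^\top(I-O_2)D,\\
I-O_2&=(I-H^\top H)+H^\top(I-O_1)H .
\end{align*}
Taking traces gives $o_1\ge d\,o_2$ and $o_2\ge1-h+h\,o_1$. In the same way, $R_1=GG^\top+HR_2H^\top$ gives $r_1\ge h\,r_2$ and $r_2\ge1-d+d\,r_1$. Solving these inequalities,
\begin{align*}
o_1+o_2&\ge\frac{(1+d)(1-h)}{1-hd},\\
r_1+r_2&\ge\frac{(1+h)(1-d)}{1-hd}.
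\end{align*}
The two right-hand sides add up to $2$, and \eqref{eq:deficit} proves the claim.
\end{proof}

\begin{theorem}\label{thm:sampled}
Let Assumption \ref{as:C} hold.
\begin{enumerate}
\item[(a)] Every plant \eqref{eq:tv} has a funnel with $\E_k\subseteq\K_k\subseteq2n\,\E_k$ for all $0\le k\le N$.
\item[(b)] Every plant \eqref{eq:dt} has a terminal pair with $\E\subseteq\K\subseteq(2n-1)\,\E$.
\end{enumerate}
\end{theorem}

\begin{proof}
We treat both parts together, with $\gamma=2n$ in (a) and $\gamma=2n-1$ in (b). In (b) there is a single matrix $\Sigma$. All objects constructed below are then independent of $k$, and sums over $k$ have one term.

\emph{Step 1: separation.} By Lemma \ref{lem:lmi}, we need $\Sigma_k\in\A(\C_k)$ such that, for all $p\in\R^n$ and $x\in\K_k$,
\begin{align}
p^\top(Q_{k+1}-M_k\Sigma_kM_k^\top)p&\ge0,\label{eq:fam1}\\
p^\top Q_kp-\gamma^{-2}(p^\top x)^2&\ge0.\label{eq:fam2}
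\end{align}
In (a), \eqref{eq:fam1} is required only for $k<N$. These inequalities are affine in the unknowns, which range over a compact convex set. Suppose they have no common solution. Then some finite subfamily has none. By the minimax theorem, a convex combination of its left-hand sides is negative on the whole of $\prod_k\A(\C_k)$.

Absorb the weights into the vectors $p$. Let $S_{k+1}\succeq0$ be the sum of the matrices $pp^\top$ occurring in \eqref{eq:fam1} at step $k$. In (a), set $S_0=S_{N+1}=0$ and $M_N=0$. Let $(p_{ki},x_{ki})$ be the pairs occurring in \eqref{eq:fam2} at step $k$, and let $L_k$ be the matrix with rows $p_{ki}^\top$. Put
\begin{align*}
Z_k&=J^\top(S_k+L_k^\top L_k)J-M_k^\top S_{k+1}M_k,\\
b_k^2&=\max_{\Sigma\in\A(\C_k)}\langle Z_k,\Sigma\rangle,\qquad b_k\ge0 .
\end{align*}
The negativity of the combination says that
\begin{equation}\label{eq:gap}
\gamma^2\sum_kb_k^2<\sum_{k,i}(p_{ki}^\top x_{ki})^2 .
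\end{equation}

\emph{Step 2: a dissipation inequality.} Let $\mathcal W_k$ be the convex hull of $\{cc^\top:c\in\C_k^\circ\}$, which is compact. Every nonzero $\Sigma\succeq0$ lies in $\A(\C_k)$ after division by $\max_{C\in\mathcal W_k}\langle C,\Sigma\rangle>0$. Hence
\begin{equation*}
\max_{\Sigma\succeq0,\ \tr\Sigma=1}\ \min_{C\in\mathcal W_k}\langle Z_k-b_k^2C,\Sigma\rangle\le0 .
\end{equation*}
The minimax theorem gives $C_k\in\mathcal W_k$ with $Z_k\preceq b_k^2C_k$. Put $W_k=b_kC_k^{1/2}$. Since $\C_k$ is symmetric, $|c^\top q|\le1$ for $c\in\C_k^\circ$ and $q\in\C_k$, so
\begin{equation}\label{eq:w}
|W_kq|\le b_k\qquad\text{for all }q\in\C_k .
\end{equation}
Moreover, for every $q=(x,u)\in\R^{n+m}$,
\begin{equation}\label{eq:diss}
|S_k^{1/2}x|^2+|L_kx|^2\le|S_{k+1}^{1/2}M_kq|^2+|W_kq|^2 .
\end{equation}

\emph{Step 3: the filter.} If two matrices satisfy $|Xq|\le|Yq|$ for all $q$, then $X=\Gamma Y$ for some $\Gamma$ with $\|\Gamma\|\le1$. Along a trajectory of the plant, put
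\begin{equation*}
\xi_k=S_k^{1/2}x_k,\quad\zeta_k=(S_k+L_k^\top L_k)^{1/2}x_k,\quad w_k=W_kq_k .
\end{equation*}
Apply the factorization to \eqref{eq:diss} and to the identity $|\xi_k|^2+|L_kx_k|^2=|\zeta_k|^2$. We obtain matrices that satisfy \eqref{eq:contr}, do not depend on the trajectory, and give
\begin{equation*}
\zeta_k=H_k\xi_{k+1}+G_kw_k,\quad\xi_k=D_k\zeta_k,\quad L_kx_k=\Lambda_k\zeta_k .
\end{equation*}
Iterating along an admissible trajectory yields
\begin{equation}\label{eq:filter}
L_kx_k=\sum_{j\ge k}\Lambda_k\Phi_{kj}G_jw_j .
\end{equation}
In (a) there is no remainder because $\xi_{N+1}=0$. In (b) the remainder tends to zero because $\zeta_j$ is bounded and $\Lambda(HD)^j\to0$.

\emph{Step 4: the contradiction.} Each $x_{ki}\in\K_k$ starts an admissible trajectory, along which $|w_j|\le b_j$ by \eqref{eq:w}. For this trajectory, row $i$ of \eqref{eq:filter} gives
\begin{equation*}
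|p_{ki}^\top x_{ki}|\le\sum_{j\ge k}b_j\,\big|\text{row}_i(\Lambda_k\Phi_{kj}G_j)\big| .
\end{equation*}
By Minkowski's inequality,
\begin{equation*}
\sum_i(p_{ki}^\top x_{ki})^2\le\Big(\sum_{j\ge k}b_j\|\Lambda_k\Phi_{kj}G_j\|_F\Big)^2 .
\end{equation*}
In (a), sum over $k$ and use Lemma \ref{lem:gain}(a), maximized over $|a|=1$. In (b), use Lemma \ref{lem:gain}(b). In both cases the right-hand side of \eqref{eq:gap} is at most $\gamma^2\sum_kb_k^2$, which contradicts \eqref{eq:gap}.
\end{proof}

The continuous-time result follows from a discretization that preserves viability exactly.

\begin{theorem}\label{thm:ct}
Under Assumption \ref{as:C}, every plant \eqref{eq:ct} has a terminal pair with $\E\subseteq\K\subseteq(2n-1)\,\E$.
\end{theorem}

\begin{proof}
Let $\tau>0$ be small enough that $I-\tau A$ is invertible. Consider the implicit scheme
\begin{equation}\label{eq:implicit}
x_{k+1}=x_k+\tau(Ax_{k+1}+Bu_k),\qquad(x_{k+1},u_k)\in\C .
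\end{equation}
The map $(x_k,u_k)\mapsto(x_{k+1},u_k)$ is linear and invertible. Thus \eqref{eq:implicit} is a plant of the form \eqref{eq:dt} satisfying Assumption \ref{as:C}.

Its kernel contains $\K$. Indeed, let $q^{(0)}(\cdot)$ be an admissible trajectory of \eqref{eq:ct}, and define
\begin{equation*}
q^{(k+1)}(s)=\frac1\tau\int_0^\infty e^{-t/\tau}q^{(k)}(s+t)\,dt .
\end{equation*}
Each $q^{(k)}=(x^{(k)},u^{(k)})$ is an admissible trajectory, by linearity and convexity. Integration by parts shows that $x_k=x^{(k)}(0)$ and $u_k=u^{(k+1)}(0)$ satisfy \eqref{eq:implicit}.

Apply Theorem \ref{thm:sampled}(b) and write \eqref{eq:lmidt} in the coordinates $(x_{k+1},u_k)$. In these coordinates $x_k=(J-\tau M)(x_{k+1},u_k)$. We obtain $\Sigma_\tau\in\A(\C)$ with
\begin{equation*}
J\Sigma_\tau J^\top\preceq Q_\tau:=(J-\tau M)\Sigma_\tau(J-\tau M)^\top
\end{equation*}
and $\K\subseteq(2n-1)\E(Q_\tau)$. The matrix inequality is equivalent to
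\begin{equation*}
M\Sigma_\tau J^\top+J\Sigma_\tau M^\top\preceq\tau M\Sigma_\tau M^\top .
\end{equation*}
Since $\A(\C)$ is compact, $\Sigma_\tau$ has a limit point $\Sigma$ as $\tau\to0$. It satisfies \eqref{eq:lmict} and $\K\subseteq(2n-1)\E(Q)$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $n\ge1$ and $0<\gamma<2n-1$. There is a controllable single-input plant \eqref{eq:ct}, with a polytope $\C$ satisfying Assumption \ref{as:C}, for which no terminal pair has $\K\subseteq\gamma\E$. Neither part of Theorem \ref{thm:sampled} holds with the constant $\gamma$.
\end{theorem}

\begin{proof}
Following \cite{feron}, take widely separated time scales:
\begin{gather*}
A=-\mathrm{diag}(\omega^2,\omega^4,\dots,\omega^{2n}),\qquad B=\mathbf 1,\qquad\omega>1,\\
\C=\{|\mathbf 1^\top x|\le1,\ \|x\|_\infty\le2,\ |u|\le\varepsilon\},
\end{gather*}
where $\mathbf 1$ is the all-ones vector. The eigenvalues are distinct, so the plant is controllable. Let $x^*=(1,-2,2,-2,\dots)\in\R^n$. Put $e_j=\exp(-\omega^{2j}t)$ for $j\le n$, and $e_{n+1}=0$. Then
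\begin{equation*}
\mathbf 1^\top e^{tA}x^*=\sum_{j=1}^n(-1)^{j-1}(e_j-e_{j+1}).
\end{equation*}
Since $1\ge e_1\ge\dots\ge e_{n+1}$, this lies in $[-1,1]$. Hence $x^*\in\K$, using $u=0$.

Put $U_\mu=(\mu I-A)^{-1}(\mu I+A)$ and $U=\prod_{l=1}^{n-1}U_{\omega^{2l+1}}$. As $\omega\to\infty$, the $j$th diagonal entry of $U$ tends to $(-1)^{j-1}$, so $\mathbf 1^\top Ux^*\to2n-1$. Fix $\omega$ with $\mathbf 1^\top Ux^*>\gamma$.

Suppose that a terminal pair with $\K\subseteq\gamma\E$ exists for every $\varepsilon>0$. As $\varepsilon\to0$, the corresponding matrices $\Sigma$ have a limit point whose only nonzero block is $Q$. It satisfies
\begin{equation*}
AQ+QA^\top\preceq0,\qquad\mathbf 1^\top Q\mathbf 1\le1,\qquad x^*/\gamma\in\E(Q).
\end{equation*}
The first inequality gives $U_\mu QU_\mu^\top\preceq Q$ for all $\mu>0$. Thus $Ux^*/\gamma\in\E(Q)$, and the second inequality gives $\mathbf 1^\top Ux^*\le\gamma$. This contradiction proves the first claim.

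The proof of Theorem \ref{thm:ct} transfers any constant from \eqref{eq:dt} to \eqref{eq:ct}, so part (b) of Theorem \ref{thm:sampled} fails with $\gamma$. If part (a) held with $\gamma$, we could apply it to time-invariant data, for which $\K\subseteq\K_k$. The average of $\Sigma_0,\dots,\Sigma_N$ then satisfies \eqref{eq:lmidt} up to an error $O(1/N)$. A limit point as $N\to\infty$ would give part (b) with $\gamma$.
\end{proof}

\begin{remark}
Taking $A_k=I$ and $B_k=0$ in Theorem \ref{thm:sampled}(a) gives a monotone version of John's theorem. For every finite increasing chain of symmetric convex bodies $\mathcal X_k\subset\R^n$, there is an increasing chain of ellipsoids with $\E_k\subseteq\mathcal X_k\subseteq2n\,\E_k$.
\end{remark}

\subsection{Reach-avoid MPC with Approximation Guarantees}\label{sec:mpc}

Suppose $\C=\{q:|c_i^\top q|\le1,\ 1\le i\le\ell\}$. Then $\A(\C)$ is described by $\Sigma\succeq0$ and the $\ell$ inequalities $c_i^\top\Sigma c_i\le1$. Terminal pairs are therefore found by a semidefinite program in one matrix of size $n+m$, without computing the kernel.

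\begin{corollary}\label{cor:sdp}
Consider \eqref{eq:ct} or \eqref{eq:dt} under Assumption \ref{as:C}, and suppose that $\K$ has nonempty interior. Let $\E^*=\E(Q^*)$ maximize $\log\det Q$ subject to the conditions of Lemma \ref{lem:lmi}. Then
\begin{equation*}
\mathrm{vol}(\K)\le(2n-1)^n\,\mathrm{vol}(\E^*),\qquad\K\subseteq\sqrt n\,(2n-1)\,\E^* .
\end{equation*}
\end{corollary}

\begin{proof}
Let $\E(Q)$ be the ellipsoid of Theorem \ref{thm:sampled}(b) or \ref{thm:ct}. It is feasible, which gives the volume bound. First-order optimality gives $\tr(Q^{*-1}Q)\le n$, and hence $Q\preceq nQ^*$.
\end{proof}

For a linear plant under ZOH, use the ellipsoid of Theorem \ref{thm:sampled}(b) as the MPC terminal set. Shifting a feasible plan and appending $u=Fx$ gives a feasible plan at the next step. The MPC is thus recursively feasible, and its feasible set contains the sampled kernel scaled by $1/(2n-1)$. This holds for every horizon and every sampling period.

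We next return to the plants of \cite{source}. Let $\dot x=f(x)+g(x)u$ be smooth, with a vector relative degree summing to $n$. Assume that, on an open set containing the safe set $\mathcal X_S$, the outputs and their derivatives form coordinates $\eta$ and the decoupling matrix is invertible. The linearizing input $v$ then gives $\dot\eta=A\eta+Bv$, with $(A,B)$ controllable. The constraints $x\in\mathcal X_S$ and $u\in\mathcal U$ become $(\eta,v)\in\mathcal D$, for a set $\mathcal D$ that need not be convex.

\begin{corollary}\label{cor:back}
Suppose $\C\subseteq\mathcal D\subseteq\rho\,\C$ for a symmetric convex body $\C$, and suppose that the target $\mathcal X_T$ contains a neighborhood of $\eta=0$. For every $\gamma>2n-1$ there are $P\succ0$, $F$ and $\lambda,T^*>0$ such that $\Psi=1-\eta^\top P\eta$ and $v=F\eta$ have the following properties.
\begin{enumerate}
\item[(i)] The constraints hold on $\{\Psi\ge0\}$, and the ECGBF inequality $\dot\Psi\ge\lambda\Psi$ holds on $\{\Psi\ge0\}\setminus\mathcal X_T$.
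\item[(ii)] If some controller keeps the constraints forever from $\eta$, then $\Psi(\eta/(\gamma\rho))>0$.
\item[(iii)] If the input $u$ is sampled and held with a period $T<T^*$, then $\{\Psi\ge0\}$ remains invariant and every trajectory starting there reaches $\mathcal X_T$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\Sigma$ be given by Theorem \ref{thm:ct} for $\C$. By controllability and scaling, some $\Sigma^0\in\A(\C)$ has $Q^0\succ0$ and satisfies \eqref{eq:lmict} strictly. Take the terminal pair defined by $(1-\varepsilon)\Sigma+\varepsilon\Sigma^0$, and let $P$ be the inverse of its ellipsoid matrix. The kernel for $\mathcal D$ lies in $\rho\K$, and the new ellipsoid contains $\sqrt{1-\varepsilon}\,\E(Q)$. Hence (ii) holds for small $\varepsilon$.

Strictness gives $\dot\Psi\ge\sigma(1-\Psi)$ for some $\sigma>0$. Outside $\mathcal X_T$ we have $1-\Psi\ge\nu$ for some $\nu\in(0,1)$. This proves (i) with $\lambda=\sigma\nu$.

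On the compact set $\{\Psi\ge0\}$, holding $u$ changes $\dot\Psi$ by at most a fixed multiple of $T$. For small $T$ we therefore have $\dot\Psi\ge\sigma\nu/2$ wherever $0\le\Psi\le1-\nu$. This proves invariance, and $\mathcal X_T$ is reached within time $2/(\sigma\nu)$.
\end{proof}

By (iii) and the same shift argument, the sampled-data MPC of \cite{source} is recursively feasible with terminal set $\{\Psi\ge0\}$.

\begin{remark}
The function $\Psi$ is a backstepping certificate. Group the coordinates by derivative order as $\eta_1=y,\eta_2,\dots$, and complete squares starting from the last block. This gives
\begin{equation*}
\Psi=1-y^\top\Pi_0y-\sum_{l\ge1}(\eta_{l+1}-k_l)^\top\Pi_l(\eta_{l+1}-k_l),
\end{equation*}
with $\Pi_l\succ0$ and virtual controls $k_l$ that are linear in $\eta_1,\dots,\eta_l$. In \cite{source} only $k_1$ is optimized, and a recursion then fixes the other virtual controls and the input. Here all of them are chosen together. Example \ref{ex:loss} shows that this freedom matters.
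\end{remark}

Without feedback linearizability, the funnel bound still applies near a nominal trajectory. Write the sampled plant in deviation variables as $x_{k+1}=f_k(x_k,u_k)$, where $f_k$ is $C^1$ and $f_k(0,0)=0$. Let $\K_k^\varepsilon$ be its kernels for the corridor $(x_k,u_k)\in\varepsilon\C_k$, $0\le k\le N$.

\begin{corollary}\label{cor:thin}
Let Assumption \ref{as:C} hold and let $\gamma>2n$. There are ellipsoids $\E_k$, gains $F_k$ and $\varepsilon_0>0$ such that the following holds for $0<\varepsilon<\varepsilon_0$. The feedback $u=F_kx$ respects the corridor on $\varepsilon\E_k$, it maps $\varepsilon\E_k$ into $\varepsilon\E_{k+1}$ for $k<N$, and $\K_k^\varepsilon\subseteq\gamma\varepsilon\E_k$. The threshold $\varepsilon_0$ may depend on the plant, the corridor, $N$ and $\gamma$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:sampled}(a) to the linearization. Choose small matrices $\Sigma_k^0=\mathrm{diag}(Q_k^0,0)\in\A(\C_k)$ with $Q_0^0\succ0$ and $Q_{k+1}^0\succ A_kQ_k^0A_k^\top$. A convex combination with a small weight on $\Sigma_k^0$ gives a funnel with
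\begin{equation*}
(A_k+B_kF_k)\E_k\subset\mathrm{int}\,\E_{k+1},\qquad\K_k\subset\mathrm{int}(\gamma\E_k).
\end{equation*}
As $\varepsilon\to0$, $f_k(\varepsilon q)/\varepsilon$ converges to $M_kq$ uniformly on $\C_k$. The first inclusion therefore persists for the nonlinear plant. By compactness of the sets $\C_k$, every limit point of $\K_k^\varepsilon/\varepsilon$ lies in $\K_k$. The second inclusion then gives the last claim.
\end{proof}

\section{Examples}

We illustrate the results on two plants that can be treated analytically.

\begin{example}\label{ex:loss}
Consider the damped mass $\ddot y=-\kappa\dot y+u$ with $\kappa\ge1$. The constraints are $|y|\le1$, $|\dot y|\le\kappa$ and $|u|\le1$. The target is $|y|<\delta$, where $0<\delta<1/4$. The input $u=0$ shows that $\K$ contains all states with $y,\dot y\ge0$ and $y+\dot y/\kappa\le1$. Corollary \ref{cor:back}, with $\rho=1$ and $\gamma=4$, therefore certifies the outward speed $\kappa(1/4-\delta)$ at $y=\delta$.

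For this plant the design of \cite{source,ding} is
\begin{align*}
\Psi&=\psi(y)-\frac{(\dot y-k(y))^2}{2\mu},\\
u&=\kappa\dot y+k'(y)\dot y+\mu\psi'(y)+\frac\lambda2(\dot y-k(y)).
\end{align*}
We allow arbitrary $\mu,\lambda>0$ and arbitrary $C^1$ functions $k,\psi$ with $\psi(1)\le0$. We require only that $\psi'k\ge\lambda\psi$ and $|u|\le1$ on $\{\Psi>0,\ |y|\ge\delta\}$. \emph{We claim that $\Psi(\delta,s)>0$ implies $s\le4\kappa^{1/3}$.}

Suppose instead that $s>4\kappa^{1/3}$. Let $[\delta,y_1)$ be the maximal interval starting at $\delta$ on which $\psi>0$, so that $y_1\le1$. On it put
\begin{equation*}
a=\sqrt{2\mu\psi},\qquad w=-k,\qquad\chi=\kappa+k'+\lambda/2 .
\end{equation*}
The condition $\psi'k\ge\lambda\psi$ reads $-aa'w\ge\lambda a^2/2>0$. Hence neither $a'$ nor $w$ vanishes. Since $a\to0$ at $y_1$, we have $a'<0$ and $w>0$.

With $e=\dot y-k$, the input is $u=aa'+(\lambda/2-\chi)w+\chi e$. Imposing $|u|\le1$ for all $|e|<a$ gives
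\begin{equation}\label{eq:ex}
|\chi|\le\frac1a,\qquad-aa'\le1+\frac\lambda2w+|\chi|(w-a).
\end{equation}
Write $a_0=a(\delta)$ and $w_0=w(\delta)$. Since $\Psi(\delta,s)>0$, we have $a_0-w_0>s$. Combining \eqref{eq:ex} with $-aa'w\ge\lambda a^2/2$ at $y=\delta$ gives
\begin{equation*}
\lambda(a_0^2-w_0^2)\le2w_0\le a_0+w_0,
\end{equation*}
and so $\lambda<1/s$.

Now consider the interval on which $a$ falls from $a_0$ to $a_0/2$. Its length is at most one. On it $|\chi|\le2/s$, so $w'=\kappa+\lambda/2-\chi\le2\kappa$ and $w\le a_0+2\kappa$. Integrating \eqref{eq:ex} over this interval gives
\begin{equation*}
\frac38a_0^2\le1+\frac5{2s}(a_0+2\kappa).
\end{equation*}
Dividing by $a_0^2$ and using $a_0>s$, we obtain
\begin{equation*}
\frac38\le\frac7{2s^2}+\frac{5\kappa}{s^3}<\frac{19}{64},
\end{equation*}
which is false. This proves the claim.

For $\theta\ge\delta$, the state $(\delta,\kappa(\theta-\delta))$ belongs to $\theta\K$. The set $\{\Psi>0\}$ thus fails to contain $\theta\K$ whenever $\theta>\delta+4\kappa^{-2/3}$. The loss of the recursion is unbounded as $\delta\to0$ and $\kappa\to\infty$, whereas Theorem \ref{thm:ct} gives the factor $3$ for all $\kappa$.
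\end{example}

\begin{example}
Consider a fully actuated two-link arm
\begin{equation*}
\mathsf M(y)\ddot y+\mathsf N(y,\dot y)=u,\qquad|u|\le\bar u,
\end{equation*}
with the joint angles $y$ as outputs. Let the joint and velocity limits form a symmetric convex body $\mathcal X_S\subset\R^4$, and let the target be a neighborhood of the origin. Suppose that $m_1I\preceq\mathsf M\preceq m_2I$ and $|\mathsf N|\le\theta\bar u$ on $\mathcal X_S$, with $m_1>0$ and $\theta<1$. For $v=\ddot y$, the hypothesis of Corollary \ref{cor:back} holds with
\begin{gather*}
\C=\mathcal X_S\times\{|v|\le(1-\theta)\bar u/m_2\},\\
\rho=\frac{(1+\theta)m_2}{(1-\theta)m_1}.
\end{gather*}
A backstepping certificate with linear virtual controls then recovers the viability kernel of the nonlinear arm within any factor larger than $7\rho$. This factor does not depend on the shape of $\mathcal X_S$.
\end{example}

\section{Conclusion}

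For linear time-invariant plants with symmetric convex constraints, the worst-case loss of the best ellipsoidal terminal set relative to the viability kernel is exactly $2n-1$. For finite-horizon funnels it lies between $2n-1$ and $2n$. The first bound carries over to backstepping certificates for fully feedback linearizable plants, with an additional factor for the shape of the transformed constraints. We have not treated disturbances. We also leave open the exact constant for funnels, and whether the maximum-volume ellipsoid of Corollary \ref{cor:sdp} always achieves a factor linear in $n$ in every direction.

\end{document}
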